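\documentclass[a4paper,10pt]{article}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}

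\title{\Large\bf Sharp limits of sufficient dimension reduction\\ through conditional optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The SDR-COT method of Zeng and Bura scores a covariate reduction by a flow-matching loss along the conditional optimal transport from a source law to the response. We determine how much the population loss can certify when the velocity field is unrestricted. Let the coordinates of a Hilbert-valued response have standard deviations at most $\sigma_k$, and let the source be centred Gaussian with independent coordinates of variance $\lambda_k$. The squared mean $1$-Wasserstein distance between the full and reduced conditional laws is then at most a constant times the untruncated loss, and the best constant is $\sum_k\sigma_k/\sqrt{\lambda_k}$ up to universal factors. The lower bound holds for every regular source. It comes from a single-index location model in which, if the series diverges, every reduction has loss exactly zero. Consequently, some regular source makes zero loss imply sufficiency throughout the class if and only if $\sum_k\sigma_k^{2/3}<\infty$. In that case the Gaussian source with $\lambda_k\propto\sigma_k^{2/3}$ is minimax, up to universal factors, for a given second moment. For a Wiener source the threshold is Sobolev order $3/2$, half a derivative beyond the Cameron--Martin space.
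\end{abstract}

\section{Introduction}
\label{sec:intro}

A reduction $R$ of a covariate $X$ is sufficient for a response $Y$ when
\[
  Y\indep X\mid R(X).
\]
Sufficient dimension reduction (SDR) looks for such a map in a linear or nonlinear class \citep{Li1991,Lee2013}. A method that does so by minimising a loss needs two properties. Sufficient reductions must have small loss, and reductions with small loss must be nearly sufficient. This paper concerns the second property.

\citet{ZengBura2026} build their loss from conditional optimal transport (COT). A source variable $Y_0\sim\rho$, independent of $X$, is moved along a straight line to $T_X(Y_0)$, where $T_x$ is the optimal map from $\rho$ to the law of $Y$ given $X=x$. The loss $Q(R,u)$ is the mean squared error made by a field $u(t,R(X),Y_t)$ in predicting the velocity from the current state $Y_t$, integrated over $0<t<1-\tau$. Zeng and Bura show that sufficient reductions attain zero loss, and they prove two converses. For Euclidean responses, their Lemma~6.1 requires a field that is Lipschitz in the state; they verify this for the true velocity when the conditional laws are strongly log-concave. For Hilbert-valued responses, their Lemma~6.2 requires a Gaussian--Sobolev field and $L^r$ densities along the interpolation. Both converses are qualitative, and the authors name margin conditions among the ingredients still missing for rates.

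Related guarantees also rest on regularity of the velocity. For independent endpoints, \citet{Xu2025} obtain exhaustiveness from continuity of the field and uniqueness for its differential equation. The Wasserstein bounds of \citet{Benton2024} grow exponentially with an integrated Lipschitz constant, and those of \citet{Huang2026} for learned representations assume Lipschitz velocity networks. \citet{Kornilov2024} relate the flow-matching loss to the dual transport problem, but only for fields generated by convex potentials. On the negative side, \citet{Hertrich2025} exhibit non-optimal couplings with zero loss, and the Feldman--H\'ajek singularity of Gaussian paths is a recognised difficulty in function spaces \citep{Kerrigan2024,Yu2026}. To our knowledge, no earlier result determines what a small value of the COT loss implies for arbitrary fields.

The difficulty is that $u$ sees $Y_t$, which depends on the whole of $X$. Information discarded by $R$ can return through the state. We measure this effect by comparing the loss with the \emph{sufficiency deficit}
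\[
  \delta(R)\coloneqq\E\,W_1\bigl(\PP_{Y\mid X},\PP_{Y\mid R(X)}\bigr).
\]
Fix an orthonormal basis of the response space. Suppose that the $k$th coordinate of $Y$ has variance at most $\sigma_k^2$ and that of $Y_0$ has second moment $\lambda_k$, and put
\begin{equation}
  w\coloneqq\sum_k\frac{\sigma_k}{\sqrt{\lambda_k}},
  \qquad
  \kappa\coloneqq w+\frac{\tau}{1-\tau}.
  \label{eq:kappa}
\end{equation}

We make three contributions. The first is a construction, valid for every regular source (Theorem~\ref{thm:example}). It is a location model $Y=\theta(X)h+Z$ with independent noise, in which a field that ignores the covariate has loss at most $9\|h\|^2/\kappa$. If $w=\infty$, the loss is exactly zero, although the signal is present in the conditional mean. This can happen for responses in the Cameron--Martin space of a Gaussian source, where independent endpoints would produce no singularity.

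The second is a matching margin inequality (Theorem~\ref{thm:margin}). For a centred Gaussian source that is diagonal in the basis, the best constant $K$ in $\delta(R)^2\le K\,Q(R,u)$ satisfies
\begin{equation}
  \kappa/36\le K\le10^6\kappa.
  \label{eq:main}
\end{equation}
The variance bounds are the only restriction on the conditional laws, and $R$ and $u$ are merely Borel. The exponent $2$ cannot be lowered, and $W_1$ cannot be replaced by any $W_p$ with $p>1$. The same argument gives a margin in terms of the relative entropy of one interpolant (Theorem~\ref{thm:entropy}). It follows that the Sobolev hypothesis of Lemma~6.2 in \citet{ZengBura2026} can be deleted, whereas our example shows that its density hypothesis cannot.

The third is the solution, up to universal factors, of the worst-case problem of choosing the source (Corollary~\ref{cor:source}). If $\sum_k\sigma_k^{2/3}=\infty$, every regular source admits a model in which zero loss certifies nothing. Otherwise, for a given second moment, one should take a Gaussian source whose variances are proportional to the cube roots of the response variances. On the Sobolev scale, a Wiener source needs responses of order greater than $3/2$, and no regular source handles all responses of order $1$.

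Several ingredients are borrowed. The construction uses the classical fact that a product of uniform laws becomes singular under a shift outside $\ell^1$, whereas for laws of finite Fisher information the relevant space is $\ell^2$; see \citet{Kakutani1948} and \citet{Shepp1965}. The margin inequality starts from the transport formula for Gaussian relative entropy \citep{Talagrand1996,Feyel2004}. Its remainder term has been combined with $L^1$ Poincar\'e inequalities to sharpen Talagrand's inequality \citep{Barthe2008,Fathi2016,Cordero2017}. We apply that idea inside the components of a Gaussian mixture, which is a one-step form of the localisation of \citet{Eldan2013}, and run a two-point testing argument on a time interval adapted to each component.

Section~\ref{sec:setup} fixes the setting, and Section~\ref{sec:example} gives the construction. Section~\ref{sec:stability} proves a dimension-free inequality for two displacement interpolations, from which Section~\ref{sec:statistics} derives the margins and thresholds. Section~\ref{sec:conclusion} discusses the scope of the results. Three technical lemmas are proved in Appendix~\ref{app:proofs}.

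\section{Background and setup}
\label{sec:setup}

\subsection{Notation}

The response space $\cY$ is a separable Hilbert space, of finite or infinite dimension, with a fixed orthonormal basis $(e_k)$. For $y\in\cY$ we write $y_k=\langle y,e_k\rangle$, and $P_n$ is the orthogonal projection onto the span $E_n$ of the basis vectors with $k\le n$.

A \emph{regular source} is a probability measure $\rho$ on $\cY$ with finite second moment that vanishes on Gaussian null sets \citep[Section~6.2]{AGS2005}. These are the sources allowed by \citet{ZengBura2026}. Each $(P_n)_\#\rho$ then has a Lebesgue density. We set $\lambda_k=\int y_k^2\,d\rho>0$, and $Y_0$ always has law $\rho$. A \emph{diagonal Gaussian source} is $\rho=\mathcal N(0,C)$ with $Ce_k=\lambda_ke_k$. It is regular, and its Cameron--Martin inner product and norm are
\[
  \langle y,y'\rangle_\rho=\sum_k y_ky_k'/\lambda_k,
  \qquad
  |y|_\rho^2=\sum_k y_k^2/\lambda_k\in[0,\infty].
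\]

We write $\Ent(\mu\mid\nu)$ for relative entropy and $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. Relative entropy is weakly lower semicontinuous, does not increase under measurable maps, and satisfies Pinsker's inequality $\TV^2\le\Ent/2$.

\subsection{Optimal transport and Gaussian analysis}

Optimality always refers to the cost $\|y-y'\|^2$. We use the following published results.
\begin{enumerate}[label=\roman*)]
\item From a regular source to any law with finite second moment there is a unique optimal coupling, and it is induced by a map \citep[Theorem~6.2.10]{AGS2005}. For the conditional laws of a square-integrable pair $(X,Y)$, the maps $T_x(y)$ can be chosen jointly Borel \citep[Proposition~3.8]{Hosseini2025}. If $T$ is optimal, then so is $a\,\id+bT+c$ for $a,b\ge0$ and $c\in\cY$, by cyclical monotonicity.

\item Let $\dim\cY<\infty$, let $\rho$ be a diagonal Gaussian source, and let $F=\id+g$ be optimal with $\mu=F_\#\rho$ absolutely continuous. Then $F=\nabla\varphi$ for a convex $\varphi$. If $I+A$ is the Alexandrov Hessian of $\varphi$, the Jacobian equation (\citealp{McCann1997}; \citealp[Theorem~4.8]{Villani2003}) reads
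\begin{equation}
  \log\frac{d\mu}{d\rho}(F(y))
  =\langle y,g(y)\rangle_\rho+\tfrac12|g(y)|_\rho^2-\log\det(I+A(y))
  \qquad\rho\text{-a.e.}
  \label{eq:jacobian}
\end{equation}
By the ordinary change of variables, \eqref{eq:jacobian} also holds, with $A=\nabla g$, for any orientation-preserving diffeomorphism $F$.

\item If $N,N'$ are independent copies of a centred Gaussian vector in $\R^n$ and $f$ is a smooth vector-valued map with $f(N)$ integrable, then \citep[Theorem~2.2]{Pisier1986}
\begin{equation}
  \E\|f(N)-\E f(N)\|\le\frac\pi2\,\E\|\nabla f(N)N'\|.
  \label{eq:pisier}
\end{equation}
\end{enumerate}

\subsection{The population criterion}

A \emph{model} is the law of a square-integrable pair $(X,Y)$, where $Y\in\cY$ and $X$ takes values in some separable Hilbert space $\cX$. Let $T_x$ be the optimal map from $\rho$ to $\PP_{Y\mid X}(\cdot\mid x)$. With $Y_0$ independent of $X$, set
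\[
  Y_1\coloneqq T_X(Y_0),\qquad V\coloneqq Y_1-Y_0,\qquad Y_t\coloneqq(1-t)Y_0+tY_1.
\]
A \emph{reduction} is a Borel map $R:\cX\to\R^d$, and a \emph{field} is a Borel map $u:(0,1)\times\R^d\times\cY\to\cY$. For a fixed $\tau\in[0,1)$, the SDR-COT population loss is
\begin{equation}
  Q(R,u)\coloneqq\int_0^{1-\tau}\E\|V-u(t,R(X),Y_t)\|^2\,dt.
  \label{eq:loss}
\end{equation}
The deficit $\delta(R)$ of the introduction vanishes exactly when $R$ is sufficient.

\begin{Definition}[Margin constant]
A \emph{profile} is a square-summable sequence $\sigma=(\sigma_k)$ of positive numbers. The class $\cM(\sigma)$ consists of all models with $\Var\langle Y,e_k\rangle\le\sigma_k^2$ for every $k$. The \emph{margin constant} $K(\rho,\sigma)$ is the least $K$ such that
\[
  \delta(R)^2\le K\,Q(R,u)
\]
for all models in $\cM(\sigma)$, all reductions and all fields. It is $\infty$ if no finite $K$ has this property.
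\end{Definition}

The quantities $w$ and $\kappa$ are always those of \eqref{eq:kappa}, and $1/\infty=0$. We shall often use the time change
\begin{equation}
  s=\frac{t}{1-t},\qquad ds=\frac{dt}{(1-t)^2},\qquad
  \frac{Y_t}{1-t}=Y_0+sY_1,\qquad V=\frac{Y_1-Y_t}{1-t}.
  \label{eq:timechange}
\end{equation}
It identifies \eqref{eq:loss} with the squared error in predicting $Y_1$ from $R(X)$ and $Y_0+sY_1$, integrated over $0<s<(1-\tau)/\tau$.

\section{Interpolations that reveal the covariate}
\label{sec:example}

When a coordinate of the noise is lattice-valued, the optimal map cuts the corresponding source coordinate into cells and pulls them apart. The gaps between the cells move with the signal, so each coordinate of $Y_t$ gives an upper bound on it. The quality of this bound depends on the position of $Y_0$ within its cell. The following lemma makes these positions almost independent and uniform.

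\begin{Lemma}
\label{lem:uniform}
Let $(\xi_k)$ be real random variables such that each $(\xi_1,\dots,\xi_k)$ has a Lebesgue density, and let $\bar\eta,\epsilon>0$. There are numbers $\eta_k\in(0,\bar\eta]$ and, on an extension of the probability space, independent uniform variables $U_k'$ on $[0,1)$ such that
\[
  \PP\bigl(\xi_k/\eta_k-\lfloor\xi_k/\eta_k\rfloor\ne U_k'\bigr)\le\epsilon2^{-k}
  \qquad\text{for every }k.
\]
\end{Lemma}

\begin{proof}
This is proved in Appendix~\ref{app:proofs}.
\end{proof}

\begin{Theorem}[Lower bound for every source]
\label{thm:example}
Let $\rho$ be a regular source and $\sigma$ a profile. There are a nonzero $h\in\cY$, which can be taken arbitrarily small, a random element $Z$ of $\cY$, and a field $u^\circ=u^\circ(t,y)$ with no covariate argument, such that the following holds. For every square-integrable $X$ independent of $Z$ and every Borel $\theta:\cX\to[0,1]$, the model
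\begin{equation}
  Y=\theta(X)h+Z
  \label{eq:location}
\end{equation}
satisfies:
\begin{enumerate}[label=\roman*)]
\item $\E[\langle Y,e_k\rangle^2\mid X]\le\sigma_k^2$ for every $k$, so that the model lies in $\cM(\sigma)$;
\item $\delta(R)\ge\|h\|\,\E\bigl|\theta(X)-\E[\theta(X)\mid R(X)]\bigr|$ for every reduction $R$;
\item $Q(R,u^\circ)\le9\|h\|^2/\kappa$ for every reduction $R$. If $w=\infty$, then almost surely $V=u^\circ(t,Y_t)$ for all $t\in(0,1)$.
\end{enumerate}
In particular, $K(\rho,\sigma)\ge\kappa/36$. For a diagonal Gaussian source, $\|h\|$ can be any prescribed number in $(0,\|\sigma\|_{\ell^2}/2]$.
\end{Theorem}

\begin{proof}
Put $a_k=\sigma_k/\sqrt{\lambda_k}$ and $\xi_k=\langle Y_0,e_k\rangle/\sqrt{\lambda_k}$. For mesh sizes $\eta_k\in(0,1]$, to be chosen below, write
\[
  \xi_k/\eta_k=j_k+U_k,\qquad j_k\in\mathbb Z,\quad U_k\in[0,1),
\]
and define
\[
  Z\coloneqq\frac12\sum_k\sigma_k\eta_kj_ke_k,
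  \qquad
  h\coloneqq\frac12\sum_k\sigma_k\eta_ke_k.
\]
For $\theta\in[0,1]$ we have $|\eta_k(j_k+\theta)-\xi_k|\le1$. Since $\E\xi_k^2=1$, the $k$th coordinate of $Z+\theta h$ has second moment at most $\sigma_k^2$. Hence $Z\in\cY$ almost surely, and i) holds. Assertion ii) holds because $W_1$ dominates the distance between means.

The $k$th coordinate of $Z+\theta(x)h$ is a nondecreasing function of the $k$th coordinate of $Y_0$. The coupling $(Y_0,Z+\theta(x)h)$ therefore minimises the expectation of each term of the cost $\sum_k(y_k-y_k')^2$ among couplings with its marginals. It is thus the optimal coupling, and $Y_1=Z+\theta(X)h$.

We next construct the field. Fix $t\in(0,1)$, let $s=t/(1-t)$, and put $\alpha_k=sa_k/2$. By \eqref{eq:timechange},
\begin{equation}
  \frac{\langle Y_t,e_k\rangle}{(1-t)\eta_k\sqrt{\lambda_k}}
  =(1+\alpha_k)j_k+S_k,
  \qquad
  S_k\coloneqq U_k+\alpha_k\theta(X)\in[0,1+\alpha_k).
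  \label{eq:decode}
\end{equation}
Division with remainder by $1+\alpha_k$ recovers $j_k$ and $S_k$ as Borel functions of $(t,Y_t)$. The same is therefore true of $Z$ and of
\[
  \widehat\theta_t\coloneqq\min\Bigl\{1,\inf_kS_k/\alpha_k\Bigr\}.
\]
Define $u^\circ$ by $u^\circ(t,Y_t)=(Z+\widehat\theta_th-Y_t)/(1-t)$, with value zero at states for which the recovered series for $Z$ diverges. With $m\coloneqq\inf_kU_k/a_k$, equation \eqref{eq:decode} gives
\[
  0\le\widehat\theta_t-\theta(X)\le\min\{1,2m/s\}.
\]
Since $\int_0^\infty\min\{1,2m/s\}^2\,ds=4m$, the time change yields
\begin{equation}
  Q(R,u^\circ)\le\|h\|^2\min\Bigl\{\frac{1-\tau}{\tau},\,4\,\E m\Bigr\}.
  \label{eq:lossm}
\end{equation}

Now choose the mesh sizes by Lemma~\ref{lem:uniform}. A small $\bar\eta\le1$ makes $h$ as small as desired. For $x>0$ and every index $n$,
\begin{equation}
  \PP\Bigl(\inf_{k\ge n}U_k'/a_k>x\Bigr)
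  \le\prod_{k\ge n}(1-xa_k)_+\le\exp\Bigl(-x\sum_{k\ge n}a_k\Bigr).
  \label{eq:min}
\end{equation}
If $w<\infty$, take $\epsilon=a_1/w$. Then $U_k=U_k'$ for all $k$ outside an event of probability at most $\epsilon$, and always $m\le1/a_1$. Hence $\E m\le2/w$. The minimum in \eqref{eq:lossm} is then at most $8/w$ and at most $(1-\tau)/\tau$, so its product with $\kappa$ is at most $9$.

If $w=\infty$, take $\epsilon=1$. By the Borel--Cantelli lemma, $U_k=U_k'$ for all large $k$, while \eqref{eq:min} shows that $\inf_{k\ge n}U_k'/a_k=0$ for every $n$. Thus $m=0$ almost surely, and $\widehat\theta_t=\theta(X)$ for all $t$. This proves iii).

Let $\theta(X)$ be uniform on $\{0,1\}$ and let $R(X)$ be independent of it. Then $\delta(R)\ge\|h\|/2$, so $K(\rho,\sigma)\ge\kappa/36$.

Finally, let $\rho$ be diagonal Gaussian and take $\eta_k=\eta$ for any $\eta\in(0,1]$. The $U_k$ are independent. Since the standard normal density $\phi$ is unimodal, their common density satisfies
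\[
  \sum_{j\in\mathbb Z}\eta\,\phi(\eta(j+x))\ge1-\eta\,\phi(0)\ge\tfrac12,
  \qquad x\in[0,1).
\]
Hence $\PP(m>x)\le e^{-xw/2}$ and $\E m\le2/w$. So iii) holds again, now with $\|h\|=\eta\|\sigma\|_{\ell^2}/2$.
\end{proof}

\begin{Example}[Failure inside the Cameron--Martin space]
\label{ex:cm}
Let $\dim\cY=\infty$, let $\rho$ be diagonal Gaussian, and take $\sigma_k=\sqrt{\lambda_k}/k$. In \eqref{eq:location}, let $X\sim\mathcal N(0,I_p)$ with $p\ge2$, and let $\theta(X)=\mathbf 1\{\beta^TX>0\}$ for a unit vector $\beta$. A linear reduction is sufficient exactly when it determines $\theta(X)$, so the central subspace is the span of $\beta$. Here $w=\infty$, and every direction has zero loss.

On the other hand, $\E|Y|_\rho^2\le\sum_kk^{-2}<\infty$. If the endpoints were coupled independently, the Cameron--Martin theorem would make every conditional law of $Y_t$ equivalent to $\mathcal N(0,(1-t)^2C)$, and $\theta(X)$ could not be read from the state. The failure is therefore caused by the optimal coupling.

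The averages $n^{-1}\sum_{k\le n}y_k^2/\lambda_k$ tend to $1$ for $\rho$-a.e.\ $y$, and almost surely to $(1-t)^2$ at $y=Y_t$. We may thus set $u^\circ=0$ on a set of full $\rho$-measure without changing its loss. The resulting field is Gaussian--Sobolev admissible in the sense of \citet[Definition~6.1]{ZengBura2026}, so their Lemma~6.2 fails if its compression assumption is removed.

Nor does smoothing the field restore a margin. Bounded Lipschitz fields are dense in $L^2(dt\,\Law(Y_t)(dy);\cY)$. For increasing velocity classes that approximate all such fields in this norm, the minimal loss tends to zero at every direction. The separation hypothesis of \citet[Theorem~6.3]{ZengBura2026} then fails.
\end{Example}

\section{Stability of Gaussian displacement interpolations}
\label{sec:stability}

In this section $\rho$ is a diagonal Gaussian source. We show that two optimal maps with targets of finite entropy are close in $L^1(\rho)$ whenever one Borel field nearly drives both interpolations.

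Let $\Phi(x)=x-\log(1+x)$ for $x>-1$. This function is convex, vanishes at $0$, and satisfies $\Phi(x)\ge x^2/(2+2|x|)$. For a symmetric matrix $A\succ-I$ with $a=\|A\|_{\mathrm{HS}}$, it follows that $2\tr\Phi(A)\ge a^2/(1+a)\ge a-1$. Thus
\begin{equation}
  \|A\|_{\mathrm{HS}}\le1+2\tr\Phi(A).
  \label{eq:hs}
\end{equation}
The first lemma allows us to compute as if the optimal map were smooth.

\begin{Lemma}
\label{lem:approx}
Let $\id+g$ be the optimal map from $\rho$ to a law $\mu$ with finite second moment and $\Ent(\mu\mid\rho)<\infty$. There are smooth maps $G_n:E_n\to E_n$, with symmetric and $(P_n)_\#\rho$-integrable derivatives $\nabla G_n\succ-I$, such that $G_n\circ P_n\to g$ in $L^2(\rho;\cY)$ and
\[
  \E\Bigl[\tfrac12|G_n(P_nY_0)|_\rho^2+\tr\Phi\bigl(\nabla G_n(P_nY_0)\bigr)\Bigr]
  \le\Ent(\mu\mid\rho).
\]
\end{Lemma}

\begin{proof}
This is proved in Appendix~\ref{app:proofs}.
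\end{proof}

We now localise the source at a scale $r>0$. Let $C_r$ be diagonal with eigenvalues $(\lambda_k^{-1}+r^{-2})^{-1}$, which are smaller than both $\lambda_k$ and $r^2$. Write
\[
  Y_0=\zeta+N,\qquad \zeta\sim\mathcal N(0,C-C_r),\quad N\sim\mathcal N(0,C_r),
\]
with $\zeta$ and $N$ independent. The Cameron--Martin norm of $N$ is
\begin{equation}
  |y|_r^2=|y|_\rho^2+\|y\|^2/r^2.
  \label{eq:localnorm}
\end{equation}
Fix a smooth $\chi:[0,\infty)\to[0,2]$ with $\chi(a)=a$ on $[0,1]$ and $0\le\chi'\le1$. For $\ell>0$, define the radial truncation $\Pi_\ell(y)=\ell\chi(\|y\|/\ell)\,y/\|y\|$, with $\Pi_\ell(0)=0$. It is the identity on the ball of radius $\ell$, is bounded by $2\ell$, and multiplies each vector by a number in $[0,1]$. Its derivative is symmetric with spectrum in $[0,1]$.

\begin{Lemma}[Local estimates]
\label{lem:local}
In the setting of Lemma~\ref{lem:approx}, let $b(z)=\E g(z+N)$. There is a Borel function $J\ge0$ with $\E J(\zeta)\le\Ent(\mu\mid\rho)$ such that, for $\Law(\zeta)$-a.e.\ $z$:
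\begin{enumerate}[label=\roman*)]
\item $|b(z)|_\rho^2\le2J(z)$;
\item $\E\|g(z+N)-b(z)\|\le4r(1+J(z))$;
\item for all $s\in(0,1]$ and $\ell>0$,
\[
  \Ent\Bigl(\Law\bigl(N+s\,\Pi_\ell(g(z+N)-b(z))\bigr)\Bigm|\Law(N)\Bigr)
  \le sJ(z)+\frac{2s^2\ell^2}{r^2}.
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
We first prove the three bounds with $g$ replaced by $G_n\circ P_n$ and $J$ replaced by
\[
  J_n(z)\coloneqq\E\Bigl[\tfrac12|G_n(P_n(z+N))|_\rho^2+\tr\Phi\bigl(\nabla G_n(P_n(z+N))\bigr)\Bigr].
\]
The coordinates beyond the $n$th are independent of the others and are not moved, so we may work in $E_n$. There the law of $z+N$ has a bounded density with respect to $(P_n)_\#\rho$, which gives the integrability needed below. Write $G=G_n$ and $b=\E G(z+N)$.

Bound i) is Jensen's inequality. By \eqref{eq:pisier}, $C_r\preceq r^2I$ and \eqref{eq:hs},
\[
  \E\|G(z+N)-b\|\le\frac{\pi r}{2}\,\E\|\nabla G(z+N)\|_{\mathrm{HS}}
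  \le\frac{\pi r}{2}(1+2J_n(z)),
\]
which gives ii).

For iii), let $f(x)=\Pi_\ell(G(z+x)-b)$. Then $\nabla f=DA$, where $A=\nabla G(z+x)\succ-I$ and $0\preceq D\preceq I$. The matrix $DA$ has the same eigenvalues as $B=D^{1/2}AD^{1/2}\succ-I$. Hence $\id+sf$ has positive Jacobian determinant. It is proper because $f$ is bounded, so it is a diffeomorphism by Hadamard's theorem. Apply \eqref{eq:jacobian} to the law of $N$, and use the Gaussian integration by parts formula $\E\langle C_r^{-1}N,f(N)\rangle=\E\tr\nabla f(N)$. This gives
\begin{equation}
  \Ent\bigl(\Law(N+sf(N))\mid\Law(N)\bigr)
  =\E\Bigl[\tr\Phi(sB)+\tfrac12s^2|f(N)|_r^2\Bigr].
  \label{eq:localent}
\end{equation}
Let $(o_i)$ be an orthonormal eigenbasis of $B$, and put $v_i=D^{1/2}o_i$, so that $\|v_i\|\le1$. Since $\Phi(0)=0$, Jensen's inequality for the spectral measure of $A$ at $v_i$ gives $\Phi(\langle Av_i,v_i\rangle)\le\langle\Phi(A)v_i,v_i\rangle$. Summing over $i$ and using $\Phi\ge0$, we obtain
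\[
  \tr\Phi(sB)\le s\tr\Phi(B)\le s\tr(D\Phi(A))\le s\tr\Phi(A).
\]
Moreover, \eqref{eq:localnorm} gives
\[
  \E|f(N)|_r^2\le\E|G(z+N)-b|_\rho^2+4\ell^2/r^2\le\E|G(z+N)|_\rho^2+4\ell^2/r^2.
\]
Inserting these two bounds into \eqref{eq:localent} proves iii) for $G_n$.

Now pass to a subsequence along which $G_n(P_n(z+N))\to g(z+N)$ in $L^2$ for almost every $z$, and set $J=\liminf_nJ_n$. Fatou's lemma and Lemma~\ref{lem:approx} give $\E J(\zeta)\le\Ent(\mu\mid\rho)$. For each such $z$ the means converge to $b(z)$. The three bounds pass to the limit because $\Pi_\ell$ is Lipschitz and both $|\cdot|_\rho$ and relative entropy are lower semicontinuous.
\end{proof}

\begin{Proposition}[Two interpolations and one field]
\label{prop:two}
For $i=1,2$, let $\id+g_i$ be the optimal map from $\rho$ to a law $\mu_i$ with finite second moment, and suppose that $H\coloneqq\Ent(\mu_1\mid\rho)+\Ent(\mu_2\mid\rho)<\infty$. For a Borel map $v:(0,1)\times\cY\to\cY$, put
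\[
  \cE\coloneqq\sum_{i=1}^2\int_0^1\E\bigl\|g_i(Y_0)-v\bigl(s,Y_0+sg_i(Y_0)\bigr)\bigr\|^2ds.
\]
Then
\[
  \bigl(\E\|g_1(Y_0)-g_2(Y_0)\|\bigr)^2\le10^5(1+H)\,\cE.
\]
\end{Proposition}

\begin{proof}
Fix $r>0$, and let $b_i$ and $J_i$ be given by Lemma~\ref{lem:local}. Define
\[
  M(z)=1+J_1(z)+J_2(z),\qquad \Delta(z)=\|b_1(z)-b_2(z)\|.
\]
Let $\cE(z)$ be defined like $\cE$, with $z+N$ in place of $Y_0$. Then $\E M(\zeta)\le1+H$ and $\E\cE(\zeta)=\cE$. We claim that, for almost every $z$,
\begin{equation}
  \Delta(z)\le160\,rM(z)+128\,\cE(z)/r.
  \label{eq:claim}
\end{equation}

Fix $z$ for which Lemma~\ref{lem:local} holds for both maps, and suppress it from $b_i$, $M$ and $\Delta$. We may assume that $\Delta>160\,rM$. Take $\ell=\Delta/4$ and $0<s\le r/(2\Delta)$, so that $sM\le1/320$. Consider the true and truncated states
\[
  L_i=z+N+sg_i(z+N),\qquad
  \widetilde L_i=z+N+sb_i+s\,\Pi_\ell(g_i(z+N)-b_i).
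\]
They agree on the event $\mathcal A_i=\{\|g_i(z+N)-b_i\|\le\Delta/4\}$. By part ii) of the lemma and Markov's inequality,
\[
  \PP(\mathcal A_i^c)\le16\,rM/\Delta\le0.1.
\]

Let $\gamma_i=\Law(z+N+sb_i)$. Part iii) gives $\Ent(\Law(\widetilde L_i)\mid\gamma_i)\le1/320+1/32$, so $\TV(\Law(\widetilde L_i),\gamma_i)\le0.14$ by Pinsker's inequality. Part i) gives $|b_1-b_2|_\rho^2\le4M$. Hence, by \eqref{eq:localnorm},
\[
  \Ent(\gamma_1\mid\gamma_2)=\tfrac12s^2|b_1-b_2|_r^2
  \le\tfrac12\Bigl(\frac{4}{320^2}+\frac14\Bigr),
\]
and $\TV(\gamma_1,\gamma_2)\le0.26$. Altogether, $\TV(\Law(\widetilde L_1),\Law(\widetilde L_2))\le0.54$.

Let $\mathcal B=\{y:\|v(s,y)-b_1\|\ge\Delta/2\}$. Outside $\mathcal B$ we have $\|v(s,y)-b_2\|\ge\Delta/2$. The error $\|g_i(z+N)-v(s,L_i)\|$ is therefore at least $\Delta/4$ on $\mathcal A_1\cap\{\widetilde L_1\in\mathcal B\}$ when $i=1$, and on $\mathcal A_2\cap\{\widetilde L_2\notin\mathcal B\}$ when $i=2$. The probabilities of these two events sum to at least $1-0.54-0.2>1/4$. Integrating over $s$ gives
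\[
  \cE(z)\ge\frac{r}{2\Delta}\cdot\frac{\Delta^2}{16}\cdot\frac14=\frac{r\Delta}{128},
\]
which proves \eqref{eq:claim}.

By the triangle inequality, part ii) of the lemma and \eqref{eq:claim},
\[
  \E\|g_1(Y_0)-g_2(Y_0)\|\le8r(1+H)+\E\Delta(\zeta)\le168\,r(1+H)+128\,\cE/r.
\]
Taking the infimum over $r>0$ completes the proof, since $4\cdot168\cdot128<10^5$.
\end{proof}

The time interval $(0,r/(2\Delta))$ varies with the component $z$. This is what makes the local loss linear in $\Delta$ and produces an $L^1$ bound with no logarithmic factor.

\section{Statistical properties of the criterion}
\label{sec:statistics}

\subsection{Sharp margin inequalities}

A conditional response law may have infinite entropy. After the time change \eqref{eq:timechange}, however, the entropy of its interpolants is controlled by second moments.

\begin{Lemma}
\label{lem:entropy}
Let $\rho$ be diagonal Gaussian, let $T$ be the optimal map from $\rho$ to a law $\nu$ with finite second moment, and let $\bar y\in\cY$. Put $m_k^2=\int(y_k-\bar y_k)^2\,\nu(dy)$. For every $c>0$,
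\[
  \Ent\bigl((\id+c(T-\bar y))_\#\rho\mid\rho\bigr)
  \le c\sum_k\frac{m_k}{\sqrt{\lambda_k}}+\frac{c^2}{2}\sum_k\frac{m_k^2}{\lambda_k}.
\]
\end{Lemma}

\begin{proof}
This is proved in Appendix~\ref{app:proofs}.
\end{proof}

\begin{Theorem}[The margin constant]
\label{thm:margin}
For every diagonal Gaussian source $\rho$, every profile $\sigma$ and every $\tau\in[0,1)$,
\[
  \kappa/36\le K(\rho,\sigma)\le10^6\kappa.
\]
In particular, $Q(R,u)=0$ implies $Y\indep X\mid R(X)$ throughout $\cM(\sigma)$ if and only if $\sum_k\sigma_k/\sqrt{\lambda_k}<\infty$.
\end{Theorem}

\begin{proof}
Theorem~\ref{thm:example} gives the lower bound and the failure of identification when $w=\infty$. Suppose that $w<\infty$, and fix a model in $\cM(\sigma)$, a reduction $R$ and a field $u$. Let $Q_x$ be the loss \eqref{eq:loss} conditional on $X=x$, so that $\E Q_X=Q(R,u)$.

Let $X'$ be a conditionally independent copy of $X$ given $R(X)$, with $Y_0$ independent of $(X,X')$. Then $R(X')=R(X)$ almost surely. Given $X$, the pair $(T_X(Y_0),T_{X'}(Y_0))$ couples $\PP_{Y\mid X}$ with $\PP_{Y\mid R(X)}$. Therefore
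\begin{equation}
  \delta(R)\le\E\|T_X(Y_0)-T_{X'}(Y_0)\|.
  \label{eq:copy}
\end{equation}

Put $c=1/\kappa$, $\bar y=\E Y$ and $g_x=c(T_x-\bar y)$. The map $\id+g_x$ is optimal; let $H_x$ be the entropy of its target relative to $\rho$. Lemma~\ref{lem:entropy} and Jensen's inequality give
\[
  \E H_X\le cw+\tfrac12c^2w^2\le\tfrac32.
\]
For $s\in(0,1)$, define $t$ by $t/(1-t)=cs$. Then $t<1/(1+\kappa)\le1-\tau$, and
\[
  Y_t=(1-t)\bigl(Y_0+sg_X(Y_0)\bigr)+t\bar y.
\]
Define
\[
  v_x(s,z)\coloneqq c\bigl(y+(1-t)u(t,R(x),y)-\bar y\bigr),
  \qquad y=(1-t)z+t\bar y.
\]
This field depends on $x$ only through $R(x)$. Conditionally on $X=x$,
\[
  g_x(Y_0)-v_x\bigl(s,Y_0+sg_x(Y_0)\bigr)=c(1-t)\bigl(V-u(t,R(x),Y_t)\bigr).
\]
Since $c\,ds=(1-t)^{-2}dt$, the mean square of this error, integrated over $s\in(0,1)$, is at most $cQ_x$.

Apply Proposition~\ref{prop:two} to $g_x$ and $g_{x'}$ whenever $R(x)=R(x')$ and both entropies are finite. As $g_x-g_{x'}=c(T_x-T_{x'})$, inequality \eqref{eq:copy} gives
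\begin{equation}
  \delta(R)\le\E\sqrt{10^5c^{-1}(1+H_X+H_{X'})(Q_X+Q_{X'})}.
  \label{eq:average}
\end{equation}
By the Cauchy--Schwarz inequality, $\delta(R)^2\le8\cdot10^5\kappa\,Q(R,u)$.
\end{proof}

For a response in $\R^{d_y}$ with coordinate variances at most one and the source $\mathcal N(0,I_{d_y})$, the margin constant is thus of order $d_y+\tau/(1-\tau)$. Identification always holds, but the worst-case margin deteriorates linearly with the response dimension.

Because $h$ can be arbitrarily small in Theorem~\ref{thm:example}, the square of the deficit cannot be replaced by a lower power. The next example shows that the metric cannot be strengthened to $W_p$.

\begin{Example}[No quadratic margin in $W_p$ for $p>1$]
\label{ex:wp}
Let $\rho=\mathcal N(0,1)$, let $X$ be uniform on $\{-1,1\}$, and let $T_x(y)=\mathbf 1\{y>\varepsilon x\}$ with $0<\varepsilon\le1$. Take $R$ constant. Then
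\[
  W_p(\PP_{Y\mid X},\PP_Y)=\PP(0<Y_0<\varepsilon)^{1/p}\ge(\varepsilon/3)^{1/p}.
\]
The predictor $\mathbf 1\{Y_0+sY_1>s/2\}$ differs from $Y_1$ only if $s/2\le|Y_0|\le\varepsilon$. By \eqref{eq:timechange}, the corresponding field has loss at most $2\varepsilon\,\PP(|Y_0|\le\varepsilon)\le2\varepsilon^2$. For $p>1$, the ratio of $W_p^2$ to the loss is unbounded as $\varepsilon\downarrow0$.
\end{Example}

In the functional examples covered by the theory of \citet{ZengBura2026}, the response contains noise with the law of the source, so that $w=\infty$. Those models are covered by the following version of the margin.

\begin{Theorem}[Margin under finite entropy]
\label{thm:entropy}
Let $\rho$ be a nondegenerate centred Gaussian source and let $t_0\in(0,1-\tau]$. Suppose that $H_x\coloneqq\Ent(\Law(Y_{t_0}\mid X=x)\mid\rho)$ is finite for almost every $x$. Then, for every reduction and every field, $Q(R,u)=0$ implies $Y\indep X\mid R(X)$. If moreover $\E H_X<\infty$, then
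\[
  \delta(R)^2\le\frac{4\cdot10^5(1+\E H_X)}{t_0}\,Q(R,u).
\]
\end{Theorem}

\begin{proof}
Work in an eigenbasis of the source covariance. Put $g_x=t_0(T_x-\id)$ and $v_x(s,y)=t_0u(st_0,R(x),y)$. The map $\id+g_x$ is optimal and its target has entropy $H_x$. The integrated mean squared error of $v_x$ is at most $t_0Q_x$. Thus \eqref{eq:average} holds with $c=t_0$, and both assertions follow from it.
\end{proof}

A density in $L^r(\rho)$ with $r>1$ has finite entropy. By Fubini's theorem, the compression condition of \citet[Assumption~6.4]{ZengBura2026} therefore implies the first hypothesis of Theorem~\ref{thm:entropy} for almost every $t_0$. Their Lemma~6.2 consequently holds for all Borel fields.

\subsection{The choice of source}

The source is chosen by the statistician. The next result gives the limit of what that choice can achieve. We bound its second moment, since dilating the source reduces $w$ without affecting whether it is finite.

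\begin{Corollary}[Cube-root rule]
\label{cor:source}
Let $\sigma$ be a profile.
\begin{enumerate}[label=\roman*)]
\item If $\sum_k\sigma_k^{2/3}=\infty$, then for every regular source there is a model in $\cM(\sigma)$ in which $\E[Y\mid X]$ is not constant and every reduction attains zero loss.
\item Suppose that $\sum_k\sigma_k^{2/3}<\infty$, let $\Lambda>0$, and put
\[
  \kappa_\Lambda\coloneqq\Lambda^{-1/2}\Bigl(\sum_k\sigma_k^{2/3}\Bigr)^{3/2}+\frac{\tau}{1-\tau}.
\]
Every regular source with $\E\|Y_0\|^2\le\Lambda$ has $K(\rho,\sigma)\ge\kappa_\Lambda/36$. The diagonal Gaussian source with $\lambda_k=\Lambda\sigma_k^{2/3}/\sum_j\sigma_j^{2/3}$ has $K(\rho,\sigma)\le10^6\kappa_\Lambda$.
\end{enumerate}
\end{Corollary}

\begin{proof}
H\"older's inequality gives
\[
  \sum_k\sigma_k^{2/3}
  =\sum_k\Bigl(\frac{\sigma_k}{\sqrt{\lambda_k}}\Bigr)^{2/3}\lambda_k^{1/3}
  \le w^{2/3}\bigl(\E\|Y_0\|^2\bigr)^{1/3},
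\]
with equality when $\lambda_k\propto\sigma_k^{2/3}$. Now apply Theorems~\ref{thm:example} and~\ref{thm:margin}.
\end{proof}

By comparison, matching the source to the response, with $\lambda_k=\sigma_k^2$, gives $w=\dim\cY$.

\subsection{Functional responses}

Let $\cY=L^2([0,1])$ and $e_k(x)=\sqrt2\sin((k-\frac12)\pi x)$, and consider the Sobolev scale $\|y\|_\alpha^2=\sum_kk^{2\alpha}y_k^2$ for $\alpha\ge0$. Wiener measure is diagonal Gaussian with $\lambda_k=((k-\frac12)\pi)^{-2}$, and its Cameron--Martin space corresponds to $\alpha=1$. Say that a source \emph{identifies sufficiency at order $\alpha$} if $Q(R,u)=0$ implies $Y\indep X\mid R(X)$ for all models with $\E\|Y\|_\alpha^2<\infty$, all reductions and all fields.

\begin{Corollary}[Smoothness thresholds]
\label{cor:sobolev}
Wiener measure identifies sufficiency at order $\alpha$ if and only if $\alpha>3/2$. Some regular source identifies sufficiency at order $\alpha$ if and only if $\alpha>1$.
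\end{Corollary}

\begin{proof}
Given a model with $\E\|Y\|_\alpha^2<\infty$, take $\sigma_k^2=\E\langle Y,e_k\rangle^2+e^{-k}$. By the Cauchy--Schwarz inequality,
\[
  w^2\le\sum_kk^{2\alpha}\sigma_k^2\cdot\sum_kk^{-2\alpha}\lambda_k^{-1}.
\]
This is finite for Wiener measure when $\alpha>3/2$, and for the diagonal Gaussian source with $\lambda_k=k^{-\alpha}$ when $\alpha>1$. Theorem~\ref{thm:margin} gives both positive assertions.

For the converses it suffices to treat the endpoints. The profile $\sigma_k=k^{-2}/\log(k+1)$ has $\sum_kk^3\sigma_k^2<\infty$, and $w=\infty$ for Wiener measure. The profile $\sigma_k=k^{-3/2}/\log(k+1)$ has $\sum_kk^2\sigma_k^2<\infty$ and $\sum_k\sigma_k^{2/3}=\infty$, so $w=\infty$ for every regular source. In each case Theorem~\ref{thm:example} gives a counterexample, which has the required smoothness by its part i).
\end{proof}

\subsection{Approximate minimisers}

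The margin turns any bound on the population loss of an estimator into a bound on its deficit. Compactness of the parameter space, correct specification and a separation hypothesis are not needed.

\begin{Corollary}
\label{cor:estimation}
Let $\rho$ be diagonal Gaussian and let the model lie in $\cM(\sigma)$ with $w<\infty$. Let $\mathcal C_n$ be a class of pairs $(R,u)$ of finite loss, and let $(\widehat R_n,\widehat u_n)$ minimise a criterion $\widehat Q_n$ over $\mathcal C_n$ up to an error $r_n$. Then
\[
  \delta(\widehat R_n)^2\le10^6\kappa\Bigl(\inf_{\mathcal C_n}Q+2\sup_{\mathcal C_n}|\widehat Q_n-Q|+r_n\Bigr).
\]
\end{Corollary}

\begin{proof}
Approximate minimality bounds $Q(\widehat R_n,\widehat u_n)$ by the expression in parentheses. Apply Theorem~\ref{thm:margin}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Optimal coupling removes all noise from the flow-matching regression, but it also lets the current state carry information about the covariate. For diagonal Gaussian sources and responses constrained only by their coordinate variances, the worst-case cost of this is $\kappa$, up to universal factors. No regular source with the same coordinate second moments does better by more than such a factor. In infinite dimensions, identification over this class requires the ratios $\sigma_k/\sqrt{\lambda_k}$ to be summable, where Cameron--Martin theory asks only that they be square-summable.

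These statements concern the population loss with the exact coupling and unrestricted fields. They do not contradict the theorems of \citet{ZengBura2026}, whose hypotheses exclude our zero-loss models, and restricted velocity classes can have better margins. We have not bounded the error of the relaxed empirical coupling, which enters Corollary~\ref{cor:estimation} through $\sup|\widehat Q_n-Q|$, so no sample-size rate is claimed. The numerical constants in \eqref{eq:main} are not optimised, and we do not know which non-Gaussian sources satisfy its upper bound.

\appendix

\section{Auxiliary lemmas and deferred proofs}
\label{app:proofs}

\subsection{Continuity of optimal maps}

The following fact is standard; we include the short argument for Hilbert spaces.

\begin{Lemma}
\label{lem:continuity}
Let $\rho$ be a regular source and let $\mu_n\to\mu$ in $W_2$. The optimal maps $F_n$ from $\rho$ to $\mu_n$ converge in $L^2(\rho;\cY)$ to the optimal map $F$ from $\rho$ to $\mu$.
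\end{Lemma}

\begin{proof}
The couplings $(\id,F_n)_\#\rho$ are tight, and their weak limit points are optimal \citep[Theorem~5.20]{Villani2009}. By uniqueness they converge to $(\id,F)_\#\rho$, and their second moments converge as well. Hence $\|F_n-f\|_{L^2(\rho)}\to\|F-f\|_{L^2(\rho)}$ for every bounded continuous $f:\cY\to\cY$. It follows that $\limsup_n\|F_n-F\|_{L^2(\rho)}\le2\|F-f\|_{L^2(\rho)}$, and such maps $f$ are dense.
\end{proof}

\subsection{Deferred proofs}

\begin{proof}[Proof of Lemma~\ref{lem:uniform}]
If $\xi$ has density $f$, the fractional part of $\xi/\eta$ has density
\[
  \mathcal R_\eta f(x)=\eta\sum_{j\in\mathbb Z}f(\eta(j+x)),\qquad x\in[0,1).
\]
The operator $\mathcal R_\eta$ is a contraction from $L^1(\R)$ to $L^1([0,1))$. For continuous $f$ of compact support, the Riemann sums $\mathcal R_\eta f$ converge uniformly to $\int f$ as $\eta\downarrow0$. By density, $\mathcal R_\eta f\to1$ in $L^1$ for every probability density $f$.

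Apply this to the conditional density of $\xi_k$ given $\xi_1,\dots,\xi_{k-1}$. By dominated convergence, there is $\eta_k\le\bar\eta$ for which the conditional law of the fractional part has expected total variation distance at most $\epsilon2^{-k}$ from the uniform law. Construct $U_k'$ by a maximal coupling of these two laws, using $\xi_1,\dots,\xi_k$ and a fresh independent auxiliary variable. Then $U_k'$ is uniform conditionally on $\xi_1,\dots,\xi_{k-1}$ and the earlier auxiliary variables. It is therefore independent of $U_1',\dots,U_{k-1}'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Suppose first that $\dim\cY<\infty$, and let $\varphi$ and $A$ be as in \eqref{eq:jacobian}. Integrating that identity gives
\begin{equation}
  \Ent(\mu\mid\rho)-\tfrac12\E|g(Y_0)|_\rho^2
  =\E\langle Y_0,g(Y_0)\rangle_\rho-\E\log\det(I+A(Y_0)).
  \label{eq:remainder}
\end{equation}
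All terms are finite, because the entropy is finite and $g\in L^2(\rho)$.

For $\alpha\in(0,1)$, let $\mathcal Tf(y)=\E f(\alpha y+\sqrt{1-\alpha^2}\,Y_0)$ be the Ornstein--Uhlenbeck average, and put $G=\mathcal Tg$. The map $G$ is smooth, both $G$ and $\nabla G$ lie in $L^2(\rho)$, and $G\to g$ in $L^2(\rho)$ as $\alpha\uparrow1$. The derivative $\nabla G$ is $\alpha$ times a Gaussian average of the distributional derivative of $g=\nabla\varphi-\id$. That derivative is a symmetric matrix-valued measure, and it dominates $A(y)\,dy$ because $\varphi$ is convex. Hence $\nabla G$ is symmetric and
\[
  I+\nabla G\succeq(1-\alpha)I+\alpha\,\mathcal T(I+A)\succ0.
\]
Monotonicity and concavity of $\log\det$ give
\[
  \log\det(I+\nabla G)\ge\alpha\,\mathcal T\log\det(I+A).
\]
The operator $\mathcal T$ preserves $\rho$-integrals, is self-adjoint, and sends $\id$ to $\alpha\,\id$. Gaussian integration by parts therefore gives
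\[
  \E\tr\nabla G(Y_0)=\E\langle Y_0,G(Y_0)\rangle_\rho=\alpha\,\E\langle Y_0,g(Y_0)\rangle_\rho.
\]
Combining these facts with \eqref{eq:remainder}, we obtain
\[
  0\le\E\tr\Phi(\nabla G(Y_0))\le\alpha\Bigl(\Ent(\mu\mid\rho)-\tfrac12\E|g(Y_0)|_\rho^2\Bigr).
\]
The expression in parentheses is thus nonnegative, and the factor $\alpha$ may be dropped. Since $\E|G(Y_0)|_\rho^2\le\E|g(Y_0)|_\rho^2$, the required bound follows.

In general, let $\mu_n$ be the law of $P_nY'+(I-P_n)Y_0$, where $Y'\sim\mu$ is independent of $Y_0$. Then $\mu_n\to\mu$ in $W_2$. The optimal map from $\rho$ to $\mu_n$ is $\id+\widetilde g_n\circ P_n$, where $\id+\widetilde g_n$ is optimal from $(P_n)_\#\rho$ to $(P_n)_\#\mu$. By Lemma~\ref{lem:continuity}, $\widetilde g_n\circ P_n\to g$ in $L^2(\rho)$. Projection does not increase relative entropy. The finite-dimensional case therefore gives maps $G_n$ that satisfy the required bound and lie within $1/n$ of $\widetilde g_n$ in $L^2$.
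\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
After translating $\nu$, we may take $\bar y=0$. Suppose first that $\dim\cY<\infty$. By monotonicity of $T$, the map $F=\id+cT$ satisfies $\|F(y)-F(y')\|\ge\|y-y'\|$ on a set of full measure. Its inverse is Lipschitz, so $F_\#\rho$ is absolutely continuous. In \eqref{eq:jacobian} we have $g=cT$ and $A\succeq0$, so the determinant is at least one. Hence
\[
  \Ent(F_\#\rho\mid\rho)\le c\,\E\langle Y_0,T(Y_0)\rangle_\rho+\tfrac12c^2\,\E|T(Y_0)|_\rho^2.
\]
The Cauchy--Schwarz inequality, applied in each coordinate, gives the stated bound.

In general, let $T_n$ be the optimal map from $\rho$ to $(P_n)_\#\nu$. It takes values in $E_n$ and depends only on $P_ny$. The finite-dimensional case therefore bounds $\Ent((\id+cT_n)_\#\rho\mid\rho)$ by the stated quantity. By Lemma~\ref{lem:continuity}, $T_n\to T$ in $L^2(\rho)$, and lower semicontinuity of relative entropy completes the proof.
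\end{proof}

\end{document}
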